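# Ternary ReLU Networks Attain the Linear-Region Growth Rate of Real-Weight Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary neural networks (NNs), whose parameters lie in $\{-1,0,1\}$, are much cheaper to store and evaluate than real-valued ones, and it is natural to ask what they lose in expressivity. Nakahara, Kobayashi and Matsushima matched a classical lower bound on the number of linear regions by widening a ternary NN by a constant factor and then squaring its width or doubling its depth. We show that this overhead vanishes in high input dimension, even when the comparison is with the true maximum over real parameters. If the width $n$ is large and at most a constant multiple of the input dimension, then a ternary ReLU network of width $\lceil(1+\varepsilon)n\rceil$ can have as many linear regions as any real network of width $n$, with the same depth and input dimension. This holds uniformly in the depth. At equal width, the logarithms of the two maxima have ratio tending to $1$ whenever input dimension, width and depth tend to infinity, at any relative rates.

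## 1 Introduction

The cost of running a large NN is dominated by storing its weights and multiplying by them. Ternary weights reduce storage to less than two bits per weight and replace multiplications by additions. They have been used with little loss of accuracy in image classification (Li et al., 2016) and language modeling (Ma et al., 2024).

One measure of what this restriction costs is the maximum number of linear regions of a ReLU network. Montúfar et al. (2014) showed that this number is exponential in the depth for real parameters. Serra et al. (2018) improved the lower and upper bounds, and Hinz and van de Geer (2019) refined the analysis of the upper bounds. When the input dimension equals the width, these results place the binary logarithm of the maximum between roughly $2/3$ and $1$ times the number of neurons.

The closest work to ours is that of Nakahara et al. (2025), who studied this quantity for ternary NNs. They reproduce the network of Montúfar et al. by inserting a layer of copies before each integer weight. Their result leaves two questions open. First, it compares two lower bounds, so it does not say how close ternary NNs come to the best real NN. Second, it is nontrivial only when the width exceeds four times the input dimension. Other simulations by low-precision networks also pay in width or depth (Ding et al., 2019; Sreenivasan et al., 2021; Ou et al., 2024).

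We compare the two maxima directly. When input dimension and width grow proportionally, we prove that both have a limiting growth rate per neuron and that the rates are equal, at bounded or unbounded depth (Theorem 1). It follows that a factor $1+\varepsilon$ in width compensates for ternary parameters, with no added depth (Theorem 2). The proof does not need the value of the rate, because it converts arbitrary real networks into ternary ones. It preserves region counts and does not preserve the function computed.

Section 2 fixes notation and Section 3 recalls earlier bounds. Section 4 contains the constructions and the theorems. Section 5 discusses limitations and open questions.

## 2 Preliminaries

Logarithms are to base $2$. We write $[z]_+=\max\{0,z\}$, applied componentwise, and $\mathbf 1$ for an all-ones vector.

**Definition 1 (Networks).** A network of *size* $(d,n,h)$ has at most $d$ inputs and $h\ge1$ hidden layers, each with at most $n$ neurons. It computes

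$$v^0=x,\qquad z^l=W^lv^{l-1}+b^l,\qquad v^l=[z^l]_+\quad(1\le l\le h),$$

and outputs a scalar affine function $F(x)$ of $v^h$. It is *ternary* if all weights and biases, including those of the output, lie in $\{-1,0,1\}$. It has *ternary weights* if this is required of the weights only. Its *fan-out* is at most $f$ if every column of $W^2,\dots,W^h$ has at most $f$ nonzero entries.

In the notation of Nakahara et al., $d=n_0$ and $h=L-1$. All our hidden layers use ReLU.

**Definition 2 (Patterns, pieces and regions).** The *pattern* of $x$ is the $0/1$ vector recording which $z_i^l(x)$ are positive. A point is *strict* if no $z_i^l$ vanishes there, and a pattern is strict if some strict point has it. A *piece* of $F$ is an affine function that equals $F$ on a nonempty open set. A *linear region* is a maximal connected open set on which $F$ is affine. We put

- $R(d,n,h)$: the maximum number of patterns of a real network of size $(d,n,h)$;
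- $T(d,n,h)$: the maximum number of pieces of a ternary network of size $(d,n,h)$.

The points with a given pattern form a convex set on which $F$ is affine. Hence

$$\#\text{pieces}\le\#\text{linear regions}\le\#\text{patterns},$$

and $T\le R\le2^{nh}$. We use the smallest count for ternary networks and the largest for real networks, so our theorems hold for each of the three counts. Both $R$ and $T$ are nondecreasing in $d$ and $n$.

**Definition 3 (Systems).** A *system* consists of the hidden layers of a network together with *readouts*

$$y^l=C^lv^l+c^l\in\mathbb R^{d_l}\qquad(0\le l\le h),$$

where $d_0+\dots+d_h$ equals the number of inputs. Some $d_l$ may be zero. The entries of $C^l$ count as weights and those of $c^l$ as biases. A *regular root* is a strict point at which $y=(y^0,\dots,y^h)$ vanishes and has an invertible Jacobian.

Distinct regular roots have distinct patterns, because $y$ is affine and injective on the points sharing the pattern of a regular root.

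**Example 1.** The system $y=[x+2]_+-2[x]_+-1$ has size $(1,2,1)$. Its regular roots are $-1$ and $1$.

## 3 Previous Studies

The following bounds are known for real parameters.

**Proposition 1 (Zaslavsky, 1975; Montúfar et al., 2014; Serra et al., 2018).** *For $d\le n$,*

$$\lfloor n/d\rfloor^{dh}\le R(d,n,h)\le\Big(\sum_{j=0}^d\binom nj\Big)^h\le(en/d)^{dh}.\tag{1}$$

*Moreover, $R(1,n,h)=(n+1)^h$ for $n\ge3$.*

For ternary parameters, the corresponding lower bound is as follows.

**Proposition 2 (Nakahara et al., 2025).** *A ternary network with $d$ inputs and $h$ hidden layers of width $n$, whose activations alternate between the identity and ReLU, can have at least*

$$\Big\lfloor\frac n{2(d+1)}\Big\rfloor^{d\lfloor h/2\rfloor}\tag{2}$$

*linear regions. With ReLU in every hidden layer, twice the width suffices.*

The halved exponent in (2) comes from the inserted layers of copies. We also use some elementary properties of $R$, which are proved in Appendix A.

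**Lemma 1.**

1. *Some network of size $(d,n,h)$ with integer parameters has $R(d,n,h)$ strict patterns.*
2. $R(d+d',n+n',h)\ge R(d,n,h)\,R(d',n',h)$.
3. $R(d,n,h)=R(n,n,h)$ *for* $d\ge n$.
4. $R(d,n,H)\le R(d,n,h)^{\lceil H/h\rceil}$.

## 4 Main Results

We begin with a way to remove integer weights without inserting layers. For $m$ parallel copies of a network, each weight matrix is ternary up to a correction of rank $O(\sqrt m)$. The few sums needed for the correction can then be supplied as extra inputs. Sharing a cost among many copies is reminiscent of mass production in circuit complexity (Uhlig, 1974). The incidence identity used below is standard in design theory.

**Lemma 2 (Ternary plus low rank).** *Fix an integer $M\ge1$ and an integer matrix $W$ with entries in $[-M,M]$. For every $m\ge1$,*

$$W\otimes I_m=\widehat W+UE,$$

*where $\widehat W$ and $U$ are ternary, and $E$ is a $0/1$ matrix depending only on $m$, $M$ and the number of columns of $W$. The matrix $E$ has $O(\sqrt m)$ rows. Each column of $\widehat W$ or $U$ has $O(\sqrt m)$ nonzero entries, and each row of $U$ has $O(1)$.*

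*Proof.* By Bertrand's postulate, there is a prime $q\ge\max\{M,\sqrt m\}$ with $q=O(\sqrt m)$. Choose $m$ points of $\mathbb F_q^2$. For $1\le j\le M$, let $E_j$ be the $q\times m$ incidence matrix between the lines of slope $j$ and these points.

Each point lies on one line of each slope, and two distinct points lie on only one common line. Thus $E_j^\top E_j=I_m+N_j$, where the $N_j$ are $0/1$ matrices with disjoint supports. For an integer $w$ with $|w|\le M$,

$$wI_m=-\operatorname{sign}(w)\sum_{j\le|w|}N_j+\operatorname{sign}(w)\sum_{j\le|w|}E_j^\top E_j.$$

The first term is ternary, with at most $Mq$ nonzero entries per column. The second equals $U_wE_*$, where $E_*$ stacks $E_1,\dots,E_M$ vertically and

$$U_w=\operatorname{sign}(w)\,(E_1^\top,\dots,E_{|w|}^\top,0,\dots,0).$$

The matrix $U_w$ has at most $q$ nonzero entries per column and at most $M$ per row. Apply this decomposition to every block of $W\otimes I_m$, with $E=I\otimes E_*$. ∎

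**Lemma 3 (Ternary weights for many copies).** *Fix a network or system of size $(d,n,h)$ with integer parameters. There is a constant $\kappa$ such that the following holds for every $m\ge1$, with $e_m=\lceil\kappa\sqrt m\rceil$.*

*(a) If the network has $N$ strict patterns, then some network of size $(md+e_m,\,mn+e_m,\,h)$ has at least $N^m$ strict patterns, ternary weights, integer biases in $[-\kappa,\kappa]$, and fan-out at most $e_m$.*

*(b) If the system has $N$ regular roots, then some system of size $(md+e_m,\,mn+e_m,\,h)$ has at least $N^m$ regular roots, ternary weights and integer biases.*

*Proof.* Apply Lemma 2 with one bound $M$ for all weights:

$$W^{l+1}\otimes I_m=\widehat W^{l+1}+U^{l+1}E^l,\qquad C^l\otimes I_m=\widehat C^l+\widetilde U^lE^l.$$

The new inputs are $V^0=X$, which collects the inputs of $m$ copies, and vectors $s^0,\dots,s^h$. The vector $s^l$ has one coordinate for each row of $E^l$.

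For $l\ge1$, we compute $[s^l+\mathbf 1]_+$ in layer $1$ and copy it up to layer $l$. While all coordinates of $s^l$ exceed $-1$, these carrier neurons have positive preactivations, and subtracting $\mathbf 1$ recovers $s^l$. We use only such inputs. The remaining neurons are $V^{l+1}=[Z^{l+1}]_+$, where

$$\begin{aligned}Z^{l+1}&=\widehat W^{l+1}V^l+U^{l+1}s^l+b^{l+1}\otimes\mathbf 1\\&=(W^{l+1}\otimes I_m)V^l+b^{l+1}\otimes\mathbf 1+U^{l+1}(s^l-E^lV^l).\end{aligned}\tag{3}$$

The first line shows that the weights are ternary. The bounds on size and fan-out follow from Lemma 2. Subtracting $\mathbf 1$ from the carriers adds $-U^{l+1}\mathbf 1$ to the biases, and this is bounded independently of $m$.

Let $\bar V^l(X)$ be the activations of $m$ independent copies of the original network. Set $s^l=E^l\bar V^l(X)$, which is nonnegative for $l\ge1$. Induction using (3) gives $V^l=\bar V^l(X)$ for all $l$. Hence every $m$-tuple of strict patterns extends to a strict pattern of the new network. This proves (a).

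For (b), take the readouts at layer $l$ to be

$$s^l-E^lV^l\qquad\text{and}\qquad\widehat C^lV^l+\widetilde U^ls^l+c^l\otimes\mathbf 1.$$

There are as many readouts as inputs. Each $m$-tuple of regular roots, with $s^l$ chosen as above, gives a strict root of the new system.

Consider any root sufficiently close to this one. Its first readouts and (3) force $V^l=\bar V^l(X)$ and $s^l=E^l\bar V^l(X)$. Its second readouts then say that each copy is at a root of the original system. Since regular roots are isolated, the two roots coincide. The new readout map is square and locally affine, so its Jacobian at an isolated root is invertible. ∎

The next lemma turns strict patterns into distinct pieces and removes all biases. Its overhead does not depend on the depth. The first step makes the output convex, an idea related to the representation of ReLU networks as differences of convex functions (Zhang et al., 2018).

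For an integer $k\ge2$, let $\theta_k\in(0,1]$ be the smaller root of

$$\theta^2=k\theta-1.\tag{4}$$

Then $\theta_2=1$ and $\theta_k=1/(k-\theta_k)\le1/(k-1)$.

**Lemma 4 (From patterns to pieces of a ternary network).** *Let $B\ge k\ge2$ and $f\ge1$ be integers, and put $\theta=\theta_k$. Suppose a network of size $(d,n,h)$ has ternary weights, fan-out at most $f$, and $N$ strict patterns. Suppose also that every bias in hidden layer $l$ has the form*

$$\beta\theta^l+\beta'\theta^{l+1},\qquad\beta,\beta'\in\mathbb Z\cap[-B,B].\tag{5}$$

*Then*

$$T\big(d+2+2\lfloor\log B\rfloor,\ n+2f+2B,\ h\big)\ge N.$$

*If the first-layer biases vanish, $d+2$ inputs suffice.*

*Proof.* Add $2f$ neurons to each layer $l\ge2$. Each has zero bias and receives the sum of all neurons of layer $l-1$, including the added ones. Let the output be the sum of all neurons of layer $h$. These sums are nonnegative, so

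$$F=\sum_{l=1}^h(2f)^{h-l}\,\mathbf 1^\top v^l,$$

where $v^l$ denotes the original neurons.

Fix a pattern $\tau=(\tau^1,\dots,\tau^h)$ of the original network. Put $D^l=\operatorname{diag}(\tau^l)$ and $r^l=v^l-D^lz^l$. Then $r^l(x)\ge0$ for every $x$. Substituting $v^l=D^l(W^lv^{l-1}+b^l)+r^l$ from the last layer to the first gives

$$F(x)=F_\tau(x)+\sum_{l=1}^h(\lambda^l)^\top r^l(x),$$

where $F_\tau$ is affine and

$$\lambda^h=\mathbf 1,\qquad\lambda^l=(2f)^{h-l}\mathbf 1+(W^{l+1})^\top D^{l+1}\lambda^{l+1}.$$

Backward induction gives $0<\lambda_i^l<2(2f)^{h-l}$. Indeed, each coordinate of the second term has absolute value less than $f\cdot2(2f)^{h-l-1}=(2f)^{h-l}$.

Let $x$ be a strict point with pattern $\sigma$. Then $F=F_\sigma$ near $x$. If $\tau\ne\sigma$, some $r_i^l(x)$ equals $|z_i^l(x)|>0$, and so $F_\tau(x)<F(x)=F_\sigma(x)$. Therefore $F$ has at least $N$ distinct pieces.

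To remove the biases, add inputs with the intended values $2^j\theta$ and $2^j\theta^2$ for $0\le j\le\lfloor\log B\rfloor$. To each hidden layer $l<h$, add $B$ neurons with intended value $\theta^{l+1}$ and $B$ with intended value $\theta^{l+2}$.

Every number of the form (5) is a ternary combination of these intended values in layer $l-1$. For $l=1$ this follows from binary expansion, and for $l>1$ from adding copies. By (4), the positive numbers $\theta^{l+1}$ and $\theta^{l+2}$ have the form (5). We can therefore produce all intended values and all biases with ternary weights. If the first-layer biases vanish, two extra inputs with values $\theta^2$ and $\theta^3$ are enough.

We obtain a ternary network $G$ whose restriction to an affine subspace is $F$. By continuity, $G$ agrees at every point with one of its finitely many pieces. A ball cannot be covered by finitely many proper affine subspaces, so each piece of $F$ is the restriction of a piece of $G$. Thus $G$ has at least $N$ pieces. ∎

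Lemma 4 already removes the halved exponent in (2) when $d$ is large. We apply it to the sawtooth of Montúfar et al. (2014), keeping the slopes at $\pm1$ and shrinking the teeth from layer to layer.

**Proposition 3 (Wide networks).** *If $p=\lfloor n/(2d)\rfloor\ge2$, then*

$$T(d,n,h)\ge p^{(d-2-2\lfloor\log(p+1)\rfloor)h}\qquad\text{and}\qquad T(d,n,h)\ge p^{(d-4)(h-1)}.$$

*Proof.* Take $k=B=p+1$ and $\theta=\theta_k\le1/p$. For $u>0$, the function

$$\phi_u(x)=[x]_++2\sum_{j=1}^{p-1}(-1)^j[x-ju]_+$$

is a ternary combination of $2p-1$ neurons. It maps each interval $(ju,(j+1)u)$, $0\le j<p$, onto $(0,u)$. Since $p\theta^{l+1}\le\theta^l$, the network $\phi_{\theta^h}\circ\dots\circ\phi_\theta$ has at least $p^h$ strict patterns. Its fan-out is at most $2p-1$, and its biases satisfy (5).

Apply Lemma 4 to $m=d-2-2\lfloor\log(p+1)\rfloor$ parallel copies. Since $m\le d-4$, the resulting width is at most $m(2p-1)+6p\le2pd\le n$. For the second bound, replace the first layer of each copy by the single neuron $[x]_+$ and take $m=d-4$. In either case the bound is trivial if $m\le0$. ∎

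When $n/d$ is bounded, the two sides of (1) differ by a constant factor in the exponent, so we must work with unknown optimal networks. Lemmas 3 and 4 handle these at each fixed depth. The overhead in Lemma 3 depends on the depth, however, and a uniform result needs two more steps. We first turn patterns into roots, and then build arbitrarily deep networks from one fixed system.

**Lemma 5 (From patterns to roots).** *For $d\le n$, some system of size $(d,n,h)$ with integer parameters has at least $R(d,n,h)/(2e(h+1))^n$ regular roots.*

*Proof.* Take the network in Lemma 1(1), adding unused inputs if necessary so that it has exactly $d$. For each strict pattern $\sigma$, let $z_{i,\sigma}^l$ be the affine function that equals $z_i^l$ on the points with pattern $\sigma$. Choose a small rational $\eta>0$ and a large integer $Q$ such that all the polytopes

$$P_\sigma=\{x\in[-Q,Q]^d:\ (2\sigma_i^l-1)\,z_{i,\sigma}^l(x)\ge\eta\text{ for all }i,l\}$$

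are nonempty. Induction over the layers shows that every point of $P_\sigma$ is strict and has pattern $\sigma$.

Choose a vertex of each $P_\sigma$, together with $d$ constraints that are tight there and have linearly independent gradients. Near the vertex, each tight constraint is an equation $z_i^l(x)=\pm\eta$ or $x_j=\pm Q$. There are at most $2n(h+1)$ such equations. The number of possible sets of $d$ equations is therefore at most

$$\binom{2n(h+1)}{d}\le\binom{2n(h+1)}{n}\le(2e(h+1))^n.$$

Take the most frequently chosen set as the readouts, and clear denominators. These are valid readouts because $z^l$ is affine in $v^{l-1}$. All the corresponding vertices are regular roots, and they are distinct because their patterns differ. ∎

The readouts in Lemma 5 may be spread over all layers. Carrying them to the last layer could double the width. We avoid this by starting a new copy of the system at every layer and passing each readout immediately to the copy that starts next.

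**Lemma 6 (Staggered copies).** *Suppose a system of size $(d,n,h)$, with $d\le n$, has ternary weights, integer biases and $N\ge1$ regular roots. Then there is an integer $\kappa$ such that, for all $m\ge1$ and $H>h$,*

$$T\big(m(h+1)d+\kappa,\ m(h+1)n+\kappa,\ H\big)\ge N^{m(H-h)}.$$

*Proof.* We may assume that the system has exactly $d$ inputs. Choose an integer $Q$ such that all regular roots lie in $(-Q,Q)^d$. Each regular root $\rho$ has an open neighborhood $O_\rho\subset(-Q,Q)^d$ consisting of strict points with its pattern. Since the Jacobians are invertible, there is $\eta>0$ such that

$$y(O_\rho)\supseteq[-\eta,\eta]^d\qquad\text{for every }\rho.\tag{6}$$

Choose $k$ so that $\theta=\theta_k$ satisfies $\theta Q\le\eta$. Split vectors $\xi\in\mathbb R^d$ into blocks $\xi^{[0]},\dots,\xi^{[h]}$ of sizes $d_0,\dots,d_h$.

*Construction.* Put $J=H-h$. For $1\le t\le J$, copy $t$ has a register of $d$ neurons in layer $t$. Write its value as $x_t+Q\theta^t\mathbf 1$. In layers $t+1,\dots,t+h$, this copy applies the system to $x_t$, with all biases of the system multiplied by $\theta^t$. By positive homogeneity, its readouts are

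$$y_t^l=\theta^t\,y^l(x_t/\theta^t).$$

Each $y_t^l$ is an affine function of layer $t+l$ with ternary weights. Block $l$ of register $t$ is fed as follows.

- If $t>l+1$, its preactivation is $y_{t-l-1}^l+Q\theta^t\mathbf 1$. This is read from layer $t-1$.
- If $t\le l+1$, it receives its own $d_l$ network inputs, copied through layers $1,\dots,t$ with zero bias.

There are at most $\sum_l(l+1)d_l\le(h+1)d$ inputs. Layer $j$ involves only copies in $[1,h+1]$ when $j\le h$, and only copies in $[j-h,j]$ when $j>h$. Each copy uses at most $n$ neurons in a layer. Hence both width and fan-out are at most $(h+1)n$.

All weights are ternary. A bias in layer $j$ is an integer combination of $\theta^{j-h-1},\dots,\theta^j$, with coefficients bounded independently of $j$ and $H$. By (4), $\mathbb Z+\mathbb Z\theta$ is a ring containing $\theta^{-1}=k-\theta$. Thus (5) holds for some $B\ge k$ independent of $H$.

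*Counting.* Fix any sequence $\rho_1,\dots,\rho_J$ of regular roots, and put $\xi_t=0$ for $t>J$. For $t=J,J-1,\dots,1$, choose $\xi_t\in O_{\rho_t}$ with

$$y^l(\xi_t)=\theta^{l+1}\xi_{t+l+1}^{[l]}\qquad(0\le l\le h).\tag{7}$$

This is possible by (6), since each coordinate on the right has absolute value at most $\theta Q\le\eta$.

Set the network inputs for block $l$ of register $t\le l+1$ to $\theta^t(\xi_t^{[l]}+Q\mathbf 1)$. By (7) and induction on $t$, register $t$ has the positive preactivation $\theta^t(\xi_t+Q\mathbf 1)$. Consequently $x_t=\theta^t\xi_t$, and copy $t$ has the strict pattern of $\rho_t$. Different sequences of roots give different patterns, so there are at least $N^J$ strict patterns.

Finally, place $m$ such networks in parallel. This changes neither $k$, $B$ nor the fan-out. Lemma 4 therefore applies with an overhead independent of $m$ and $H$. ∎

We can now compare the two maxima. Given a growing sequence of sizes, we take an optimal real network of an earlier size and fill the later sizes with ternary copies of it.

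**Theorem 1 (Equality of growth rates).** *For every $\delta\in(0,\infty]$ and $h\in\{1,2,\dots\}\cup\{\infty\}$, there is a number $\gamma_h(\delta)\in(0,1]$ with the following property. Whenever $n_i\to\infty$, $d_i/n_i\to\delta$ and $h_i\to h$,*

$$\lim_{i\to\infty}\frac{\log T(d_i,n_i,h_i)}{n_ih_i}=\lim_{i\to\infty}\frac{\log R(d_i,n_i,h_i)}{n_ih_i}=\gamma_h(\delta).$$

*Proof.* Let $\underline\gamma$ be the lower limit of the first quotient and $\overline\gamma$ the upper limit of the second. It suffices to prove $\underline\gamma\ge\overline\gamma$ for every such sequence. Since $T\le R\le2^{nh}$, both limits then exist, agree and are at most $1$. Interleaving two sequences shows that the limit depends only on $\delta$ and $h$. Applying (1) with $\min\{d_i,\lfloor n_i/2\rfloor\}$ inputs shows that it is at least $\min\{\delta,1/2\}$.

Replacing $d_i$ by $\min\{d_i,n_i\}$ leaves $R$ unchanged by Lemma 1(3) and cannot increase $T$. We may therefore assume $d_i\le n_i$ and $\delta\le1$. Put

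$$\mu_j=\min\{1,\ \delta n_j/d_j\},$$

so that $\mu_j\to1$.

*Finite $h$.* Fix $j$. Lemma 1(1), Lemma 3(a) and Lemma 4 with $k=2$ give

$$T\big(md_j+O(\sqrt m),\ mn_j+O(\sqrt m),\ h\big)\ge R(d_j,n_j,h)^m,$$

with constants independent of $m$. Take the largest $m$ for which this size fits within $(d_i,n_i,h)$. As $i\to\infty$, we have $m/n_i\to\mu_j/n_j$. Hence

$$\underline\gamma\ge\mu_j\,\frac{\log R(d_j,n_j,h)}{n_jh}.$$

Taking the upper limit over $j$ gives $\underline\gamma\ge\overline\gamma$.

*Infinite $h$.* Fix positive integers $g$, $j$ and $m$. Lemma 5 gives an integer system of size $(d_j,n_j,g)$ with $N\ge1$ regular roots, where

$$\log N\ge\log R(d_j,n_j,g)-n_j\log(2e(g+1)).$$

Lemma 3(b) turns it into a system of size $(md_j+e_m,\,mn_j+e_m,\,g)$ with ternary weights, integer biases and at least $N^m$ regular roots.

Apply Lemma 6 to this fixed system, with $H=h_i$ and with as many parallel networks as fit within $(d_i,n_i,h_i)$. Since $(h_i-g)/h_i\to1$, letting $i\to\infty$ yields

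$$\underline\gamma\ge\frac{m\log N}{g+1}\min\Big\{\frac\delta{md_j+e_m},\ \frac1{mn_j+e_m}\Big\}.$$

Letting $m\to\infty$, we obtain

$$\underline\gamma\ge\frac{\mu_j}{g+1}\Big(\frac{\log R(d_j,n_j,g)}{n_j}-\log(2e(g+1))\Big).\tag{8}$$

By Lemma 1(4),

$$\frac{\log R(d_j,n_j,g)}{n_j}\ge\frac{h_j}{\lceil h_j/g\rceil}\cdot\frac{\log R(d_j,n_j,h_j)}{n_jh_j}.$$

The right side has upper limit $g\overline\gamma$ as $j\to\infty$. Thus (8) implies

$$\underline\gamma\ge\frac{g\overline\gamma-\log(2e(g+1))}{g+1}.$$

Letting $g\to\infty$ completes the proof. ∎

**Theorem 2 (The overhead of ternary parameters vanishes).** *For every $\varepsilon\in(0,1)$ there is $K$ such that the following holds for all $d,n\ge K$ and all $h\ge1$.*

*(a) If $h\ge K$ or $n\le2^{d/K}$, then*

$$R(d,n,h)^{1-\varepsilon}\le T(d,n,h)\le R(d,n,h).$$

*(b) If $n\le d/\varepsilon$, then*

$$T\big(d,\lceil(1+\varepsilon)n\rceil,h\big)\ge R(d,n,h).$$

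*Proof.* If either assertion fails, choose a counterexample $(d_i,n_i,h_i)$ to it for each $K=i$. Pass to a subsequence on which $d_i/n_i\to\delta\in[0,\infty]$ and $h_i\to h$, where $h$ may be infinite.

For (a), we obtain a contradiction by showing that $\log T/\log R\to1$ along a subsequence. If $\delta>0$, this follows from Theorem 1. If $\delta=0$, then $p_i=\lfloor n_i/(2d_i)\rfloor\to\infty$ and $\log p_i\sim\log(en_i/d_i)$. Along a further subsequence, either $\log n_i=o(d_i)$ or $h_i\to\infty$. The first or second bound of Proposition 3, respectively, gives

$$\log T(d_i,n_i,h_i)\ge(1-o(1))\,d_ih_i\log(en_i/d_i).$$

This matches the upper bound in (1).

For (b), we have $\delta\ge\varepsilon$. For real $s\ge1$, Theorem 1 gives

$$\psi(s):=s\,\gamma_h(\delta/s)=\lim_i\frac{\log T(d_i,\lceil sn_i\rceil,h_i)}{n_ih_i}=\lim_i\frac{\log R(d_i,\lceil sn_i\rceil,h_i)}{n_ih_i}.$$

The counterexamples imply $\psi(1+\varepsilon)\le\psi(1)$. This is impossible if $\delta=\infty$, because then $\psi(s)=s\gamma_h(\infty)$.

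Suppose $\delta<\infty$. For $0<\alpha<1$ and $s,s'\ge1$, apply Lemma 1(2) and Theorem 1 to the sizes

$$(\lfloor\alpha d_i\rfloor,\lfloor\alpha sn_i\rfloor,h_i)\quad\text{and}\quad(\lfloor(1-\alpha)d_i\rfloor,\lfloor(1-\alpha)s'n_i\rfloor,h_i).$$

We get $\psi(\alpha s+(1-\alpha)s')\ge\alpha\psi(s)+(1-\alpha)\psi(s')$, so $\psi$ is concave. The inequality $\psi(1+\varepsilon)\le\psi(1)$ then forces $\psi(s)\le\psi(1)$ for all $s\ge1+\varepsilon$. However, (1) gives $\psi(s)\ge\delta\log(s/\delta-1)$ for large $s$, and this is unbounded. ∎

**Remark 1.** Proposition 1 and Lemma 1(2) give $R(d,n,h)\ge4^{\lfloor n/3\rfloor h}$ for $d\ge n/3$. Theorem 2 therefore yields

$$T(d,n,h)\ge2^{(2/3-o(1))nh}\qquad(d\ge n/3,\ n\to\infty),$$

uniformly in $h$. In this range the bound (2) is trivial, and for every choice of $d$ it is below $2^{0.14nh}$. Any improvement of the constant $2/3$ for real networks carries over to ternary networks.

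**Remark 2.** The limiting width factor $1$ in Theorem 2(b) is optimal. Indeed, $T\le R$, and $R$ increases strictly with the width because an added first-layer neuron can split a pattern. The side condition in (a) also cannot be dropped. For $h=1$ there are only $3^{d+1}$ distinct ternary neurons, so $T(d,n,1)\le(e3^{d+1}/d)^d$. At $n=4^d$, the upper limit of $\log T/\log R$ is consequently at most $\log3/\log4$.

## 5 Conclusion and Future Work

In high input dimension, ternary ReLU networks attain the same exponential growth of linear regions as real networks of the same width and depth. When the width is at most a constant multiple of the input dimension, the squared width or doubled depth of Nakahara et al. can be replaced by a width factor tending to $1$. The comparison is with the true real maximum, and the ternary networks we construct need no biases.

The argument has three limitations. It gives no estimate for $K$ in Theorem 2, although Proposition 3 is explicit. The regions it produces may be very thin, so it does not describe trained networks or networks with quantized activations. Finally, Lemmas 4 and 6 use zero weights to keep signals apart. It would be interesting to know whether the theorems hold for fully connected networks with weights in $\{-1,1\}$, and to determine the common rate $\gamma_\infty(\delta)$.

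## A Proof of Lemma 1

(1) Take a network with $R(d,n,h)$ patterns and choose one point for each pattern. For $l=h,h-1,\dots,1$, lower all biases of layer $l$ by a small positive amount. Choose the amount so that, at the selected points, positive preactivations in layer $l$ stay positive and the already nonzero preactivations of later layers keep their signs. All selected points become strict and keep their patterns.

A further small perturbation makes the parameters rational. Let $D$ be a common denominator, and replace $W^l$ by $DW^l$ and $b^l$ by $D^lb^l$. The parameters are now integers. Each $z^l$ has been multiplied by $D^l$, so the patterns are unchanged.

(2) Place two networks side by side on disjoint inputs. Every pair of their patterns occurs.

(3) The vector $z^1$ ranges over an affine subspace of dimension at most $n$. This subspace can be parametrized by $n$ inputs.

(4) Appending a layer cannot decrease the number of patterns, so $R$ is nondecreasing in $h$. Divide the $H$ layers into $\lceil H/h\rceil$ consecutive groups of at most $h$ layers. Once the pattern of all earlier groups is fixed, the input to the next group is an affine function of $x$. That group then acts as a network with at most $d$ inputs, and so extends the fixed pattern in at most $R(d,n,h)$ ways. ∎
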